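# One Triplet Is Enough: The Minimax Sampling Error of Weak Supervision Label Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision combines noisy votes through a label model whose parameters are learned without ground truth. Fu et al. (2020) bound the error of their triplet estimator by $O(a_{\min}^{-5}m/\sqrt{rn})$, for $m$ sources, $n$ points, minimum accuracy $a_{\min}$, minimum abstain rate $r$, and cliques of at most three vertices. We improve this to $O(a_{\min}^{-2}\sqrt{m/n})$ for cliques of any size, which is optimal. More generally, for *every* single-task dependency graph and every $n$ above an explicit threshold, we determine the minimax error up to universal constants, jointly in the graph, accuracy, voting rate and class balance. Our estimator applies one regularized triplet formula to three randomly pooled votes. It has a closed form, runs in time linear in $n$, and extends to sources whose errors depend on the class.

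## 1 Introduction

Training labels can be obtained cheaply by aggregating heuristics, crowd workers and other noisy sources (Dawid & Skene, 1979; Ratner et al., 2016). Aggregation requires a *label model*, which records how the sources relate to the hidden label and to one another.

Fu et al. (2020) showed that, for a class of Ising models, agreement rates within triplets of sources give this model in closed form. Their Theorem 1 states that, if cliques have at most three vertices, the estimated clique marginals satisfy

$$\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2\lesssim \frac1{a_{\min}^{5}}\left(\sqrt{\frac mn}+\frac{m}{\sqrt{rn}}\right).\tag{1}$$

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Their lower bound concerns conditionally independent sources that never abstain. It leaves open the cost of dependencies, weak sources and abstentions.

We determine these costs by estimating the *direction* and the *length* of the parameter vector separately. A pooled vote gives the direction. The direction supplies better voting weights, and one triplet of reweighted votes then gives the length. We prove:

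- An upper bound for every dependency graph, clique size and sample size, which needs only one informative source per connected component (Theorem 1).
- A matching lower bound on every graph, within the Ising family, above an explicit sample size (Theorem 2).
- Extensions to unknown accuracy signs and class-dependent errors (Theorems 3 and 4).
- The bound $a_{\min}^{-2}\sqrt{m/n}$ in the multi-task setting of (1) (Corollary 1).

## 2 Weakly Supervised Machine Learning

We first fix the learning problem, and then the distributions over which we measure error.

### 2.1 Problem Setup

The hidden label $Y\in\{\pm1\}$ has a known prior $\pi_y=P(Y=y)$, with $\beta=\mathbb E[Y]\in(-1,1)$. The sources output $\lambda\in\{-1,0,1\}^m$, where $0$ is an abstention. We observe $n$ independent copies of $\lambda$. Write $Z=Y\lambda$, so that $\mathbb E[Z_i]$ is the *accuracy* of source $i$. We treat a single task until Corollary 1.

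### 2.2 Label Model

**Conditional Dependencies.** A known graph $G_{dep}$ joins $Y$ to every source and has a set $E$ of edges among the sources. Deleting $Y$ leaves connected components $B_1,\dots,B_k$. In terms of $\lambda$, the Ising model of Fu et al. is

$$P(y,\lambda)\propto\exp\Big(\theta_Yy+\sum_i\theta_i\,y\lambda_i+\sum_i\theta_{ii}\lambda_i^2+\sum_{(i,j)\in E}\theta_{ij}\lambda_i\lambda_j\Big).\tag{2}$$

**Parameters.** Let $\mathcal F$ be a nonempty list of nonempty sets of sources, each inside one component. We estimate $\boldsymbol\mu=(\mu_C)_{C\in\mathcal F}$, where $\mu_C(y,x)=P(Y=y,\lambda_C=x)$. Let $w_b$ count the members of $\mathcal F$ inside $B_b$, and put

$$W=\sum_bw_b,\qquad w=\max_bw_b.$$

For inference on a triangulated graph, $\mathcal F$ lists the nonempty source parts of the maximal cliques and separators of a junction tree. In that case $W\le2m$, because a triangulated graph has no more maximal cliques than vertices.

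**Model Class.** Designate one source $i_b\in B_b$ as the *anchor* of its component. For $0<a\le p\le1$, let $\mathcal P(a,p,\beta)$ contain the distributions with $\mathbb E[Y]=\beta$ such that:

- **(A1)** $Y,Z_{B_1},\dots,Z_{B_k}$ are mutually independent.
- **(A2)** $\mathbb E[Z_{i_b}]\ge a$ for every $b$.
- **(A3)** $P(\lambda_C\ne0)\le p$ for every $C\in\mathcal F$ and every $C=\{i_b\}$.

Substituting $\lambda=yz$ shows that (2) satisfies (A1). Sources other than anchors may be useless or adversarial. Condition (A3) always holds with $p=1$, and smaller $p$ describes sources that rarely vote. Our upper bounds use only (A1)–(A3), so they also hold if components are merged into larger blocks.

## 3 Learning the Label Model

### 3.1 Reduction to Mean Parameters

Let $\mathbf e_x$ be the indicator vector of a vote pattern $x$. Split it into

$$\psi(x)=\tfrac12(\mathbf e_x+\mathbf e_{-x}),\qquad\phi(x)=\tfrac12(\mathbf e_x-\mathbf e_{-x}).$$

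The law of $Z_C$ is the vector $\nu_C=\mathbb E\psi(Z_C)+\mathbb E\phi(Z_C)$, and $\mu_C(y,x)=\pi_y\nu_C(yx)$. The first term of $\nu_C$ is observable, since $\psi(Z_C)=\psi(\lambda_C)$. For the second, define

$$X_b=\frac{(\phi(\lambda_C))_{C\in\mathcal F,\,C\subseteq B_b}}{\sqrt{pw}},\qquad H_b=\frac{\lambda_{i_b}}{\sqrt{kp}},\qquad u_b=\mathbb E[YX_b],\qquad d=\frac Ww.\tag{3}$$

Given an estimate $\hat u$ of $u=(u_b)_b$, with part $\hat u_C$ belonging to $C$, we output

$$\hat\nu_C=\hat{\mathbb E}\,\psi(\lambda_C)+\sqrt{pw}\,\hat u_C,\qquad\hat\mu_C(y,x)=\pi_y\hat\nu_C(yx).\tag{4}$$

Projecting each $\hat\nu_C$ onto the probability simplex is optional and cannot increase the error.

### 3.2 Learning the Mean Parameters

**Algorithm 1 (Pooled Triplet).** *Input:* $n\geq4$ samples of $(X_b,H_b)_{b\le k}$, and $p,d,\beta$.

1. Form four disjoint folds of size $\lfloor n/4\rfloor$, with averages $\hat{\mathbb E}_1,\dots,\hat{\mathbb E}_4$. Set $\epsilon=\lfloor n/4\rfloor^{-1/2}$.
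2. Partition $\{1,\dots,k\}$ uniformly at random into groups $I_1,I_2,I_3$ of fixed sizes differing by at most one. Put $X_{(j)}=(X_b)_{b\in I_j}$ and $h_j=\sum_{b\in I_j}H_b$. Group indices are read modulo 3, and empty sums are zero.
3. *Direction.* Compute $g_j=\hat{\mathbb E}_1[X_{(j)}(h_{j+1}+\operatorname{sign}\beta)]$ and $v_j=g_j/\|g_j\|$, with $v_j=0$ if $g_j=0$.
4. *Reweighted votes.* Put $f_j=\langle v_j,X_{(j)}\rangle$ and $R_j=(h_j,f_j,1)^\top$.
5. *Length.* For each $j$, let $i,l$ be the other two indices and set
$$A_0=|\hat{\mathbb E}_2f_j|,\qquad A_i=\|\hat{\mathbb E}_2[f_jR_i]\|,\qquad A_l=\|\hat{\mathbb E}_2[f_jR_l]\|.$$
For $t=3,4$, let $N_t$ be the Frobenius norm of $\hat{\mathbb E}_t[R_iR_l^\top]$ after its bottom-right entry is replaced by $\beta^2$. With $\hat N=\max(N_3,N_4)$, set
$$\tilde\gamma_j=\frac{\sqrt{\hat NA_iA_l}+\sqrt p\,A_0}{\hat N+\sqrt p\,|\beta|+\epsilon},\qquad\hat\gamma_j=\min\{\tilde\gamma_j,\sqrt{pd}\}.\tag{5}$$
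6. Return $\hat u_{(j)}=\hat\gamma_jv_j$ for $j=1,2,3$.

Without the prior terms and $\epsilon$, formula (5) is the usual triplet formula $\sqrt{A_iA_l/\hat N}$. The algorithm does not use $a$. Each $\phi(\lambda_C)$ has at most two nonzero entries, so with sparse storage the whole procedure takes $O(n(k+\sum_C|C|))$ operations.

## 4 Theoretical Analysis

We state the upper bound, the matching lower bound and the extensions, and then interpret them. Appendix B contains the proofs. Define

$$\sigma=\frac{\max(k-2,0)\,a^2}{p},\qquad s=\sigma+\beta^2,\qquad\bar s=\min(s,1).$$

Here $\sigma$ measures the information about $Y$ in the pooled anchors, and $s$ adds the information in the prior. We assume $s>0$, which means $k\ge3$ or $\beta\neq0$. The rate is $\mathcal R$, where

$$\boxed{\;\mathcal R^2=\frac pn\left(W+\frac W{\sigma+\beta^2}+\frac{p\,w}{\sigma^2+p\beta^2}\right).\;}$$

**Sampling Error.**

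**Theorem 1.** *For every $G_{dep}$, $\mathcal F$, $n\ge4$ and $P\in\mathcal P(a,p,\beta)$, Algorithm 1 followed by (4) satisfies*
$$\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2^2\lesssim\mathcal R^2.$$

**Optimality.** No estimator does better on any graph, even if the distribution is known to be Ising and all sources are informative.

**Theorem 2.** *Fix any $G_{dep}$ and $\mathcal F$. Let $a\le p/32$ and*
$$n\ge n_0:=\frac1{p\bar s}+\frac k{s^2}\mathbf 1\{s<1\}.$$
*Let $\mathcal I$ be the set of distributions in $\mathcal P(a,p,\beta)$ of the form (2) in which every source has accuracy at least $a$ and votes with probability at most $p$. Then*
$$\inf_{\hat{\boldsymbol\mu}}\sup_{P\in\mathcal I}\mathbb E_P\|\hat{\boldsymbol\mu}-\boldsymbol\mu(P)\|_2\gtrsim\mathcal R.$$
*Hence the minimax error over both $\mathcal I$ and $\mathcal P(a,p,\beta)$ is of order $\mathcal R$.*

For $k\ge3$ we have $n_0\le4a^{-4}$. By comparison, (1) improves on the trivial bound $O(\sqrt m)$ only when $n\gtrsim a_{\min}^{-10}$.

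**Unknown Signs and Multiple Tasks.** The proof of (1) assumes that every estimated accuracy has the right sign. One known sign suffices for us. Some such convention is needed, because for $\beta=0$ the laws of $Z$ and $-Z$ produce the same votes.

**Theorem 3.** *Let $k\ge3$ and $n\ge8$. Weaken (A2) to $|\mathbb E[Z_{i_b}]|\ge a$ for all $b$, with the sign of one of these means known. There is a closed-form estimator with*
$$\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2^2\lesssim\mathcal R^2+p^2We^{-na^4/(4p^2)}.$$
*The right side is $O(\mathcal R^2)$ once $n\ge32p^2a^{-4}\log(1/a)$.*

The multi-task model of Fu et al. has labels $Y_1,\dots,Y_D$ with a known joint prior. Each source votes on one task, and in (2) it interacts with that task's label. As in their parameter recovery, adjacent sources vote on the same task.

**Corollary 1.** *In the multi-task model, let $G_{dep}$ be triangulated, with cliques of any size. For each task $Y_t$ that has sources, suppose we are given three sources from distinct components of the source graph, at least one voting on $Y_t$. Suppose their products with $Y_t$ are pairwise independent and have means of absolute value at least $a_{\min}$, one of known sign. Then a closed-form estimator of the junction tree marginals satisfies*
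$$\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2\lesssim a_{\min}^{-2}\sqrt{m/n}.$$

The proof of (1) needs a triplet with these independence and accuracy properties for every source. Here one per task suffices. The bound is optimal: apply Theorem 2 with $p=1$ and $\beta=0$ to three paths of $m/3$ sources each.

**Class-Dependent Errors.** Model (2) excludes sources that behave differently on the two classes, such as rules that only vote $+1$. Conditional independence alone is enough to handle them.

**Theorem 4.** *Let $k\ge3$, $n\ge8$ and $\beta^2\le1/2$. Suppose that $\lambda_{B_1},\dots,\lambda_{B_k}$ are independent given $Y$, that (A3) holds given each value of $Y$, and that $\mathbb E[\lambda_{i_b}\mid Y=1]-\mathbb E[\lambda_{i_b}\mid Y=-1]\ge2a$ for all $b$. There is a closed-form estimator with*
$$\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2^2\lesssim\frac pn\Big(W+\frac W\sigma+\frac{pw}{\sigma^2}\Big).$$

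For $\beta=0$, this matches Theorem 2.

**Interpreting the Bounds.** The first term of $\mathcal R^2$ is the usual bound for empirical marginals computed with true labels. The second is the cost of replacing $Y$ by a pooled vote. The third is the cost of calibrating one strong component against weak ones, and only one component pays it. In the range of Theorem 2, unlabeled data attain the labeled rate exactly when $s\gtrsim1$.

The table takes $p=1$ and $\beta=0$, with junction tree marginals.

| Source graph | Fu et al. (2020) | Minimax error |
|---|---|---|
| No edges, $m\ge3$ | $a^{-5}\sqrt{m/n}$ | $(\sqrt m+a^{-1}+m^{-1}a^{-2})/\sqrt n$ |
| $k\ge3$ trees of equal size | $a^{-5}m/\sqrt{rn}$ | $\sqrt{m/n}\,(1+k^{-1/2}a^{-1}+k^{-3/2}a^{-2})$ |
| $k\ge3$ disjoint large cliques | not covered by (1) | $(\sqrt k+a^{-1}+k^{-1}a^{-2})/\sqrt n$ |

Rare abstentions cost nothing. Suppose that cliques contain at most two sources and every source abstains with probability at least $r$. Theorem 1 applies with $p=\min\{1,2(1-r)\}$, and Theorem 2 with $p=1-r$. These two values of $p$ give the same rate, so $r$ matters only through $1-r$.

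## 5 Related Work

**Latent Variable Estimation.** Triplet identities appear in Joglekar et al. (2013) and, in tensor form, in Chaganty & Liang (2014). The former also merge voters to form better triplets. Abraham et al. (2021) obtain minimax rates for two-state hidden Markov models by separating the direction and length of the difference between emission laws, as we do here. Their constants depend on the alphabet size, which for us is exponential in the clique size. Weinberger & Bresler (2021) find the tradeoff between separation and known imbalance in Gaussian mixtures, the analogue of our second term. Chhor et al. (2024) study multi-view models but estimate the law of the observations.

**Weak Supervision.** The model and the estimation problem are those of Fu et al. (2020). Chen et al. (2021) analyze the triplet method under unmodeled dependencies, with constants that depend on source quality. Shin et al. (2022) extend it to general label spaces and prove an $n^{-1/4}$ rate for its class-conditional version. These works do not give the minimax rate for clique marginals.

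**Crowdsourcing.** The closest sharp result is by Bonald & Combes (2017). For independent workers with a common response rate, they determine the entrywise sample complexity up to a logarithm, and the exponent in $a^{-2}$ appears there. Our two-point construction extends their hard pair of one strong and two weak workers. Zhang et al. (2014) pool workers into three groups before a spectral step. Parisi et al. (2014) and Jaffe et al. (2015) use the rank-one covariance structure that underlies Theorem 4. All of these assume conditionally independent sources.

## 6 Conclusion

A single pooled triplet attains the minimax sampling error of the label model on every single-task dependency graph. Our lower bound does not cover $n<n_0$ or $a>p/32$, and it uses strongly coupled sources. For several tasks, our bound is optimal in the worst case. The exact rate for each prior over tasks remains open.

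## Appendix A: Glossary

| Symbol | Meaning |
|---|---|
| $k$ | Number of components |
| $W,\ w$ | Number of target marginals in total, and the most in one component |
| $a,\ p,\ \beta$ | Accuracy lower bound, voting rate upper bound, $\mathbb E[Y]$ |
| $\sigma,\ s,\ \bar s$ | $\max(k-2,0)a^2/p$, $\ \sigma+\beta^2$, $\ \min(s,1)$ |
| $\Gamma$ | $\sigma^2+p\beta^2$ |
| $h_j,\ f_j$ | Pooled anchor vote and reweighted vote of group $j$ |

## Appendix B: Proofs of Main Results

### B.1 Analysis of Algorithm 1

We analyze the algorithm under conditions that cover Theorems 1, 3 and 4 together. Let $\omega$ be a latent variable, and let $\xi=\xi(\omega)$ satisfy $\mathbb E\xi=\beta$, $\mathbb E\xi^2=1$ and $|\xi|\le2$. Suppose that the pairs $(X_b,H_b)$ are independent given $\omega$, and that:

- **(B1)** $\mathbb E[X_b\mid\omega]=\xi u_b$ and $\mathbb E[H_b\mid\omega]=\xi\kappa_b$, for deterministic $u_b,\kappa_b$.
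- **(B2)** $\mathbb E[\|X_b\|^2\mid\omega]\le d_b$, $\ \|u_b\|^2\le pd_b$ and $\mathbb E[H_b^2\mid\omega]\le1/k$, where $d_b\le1$ and $d=\sum_bd_b\ge1$.
- **(B3)** $\sum_{b\in I}\kappa_b\ge\sqrt\sigma/10$ whenever $|I|\ge\lfloor k/3\rfloor$.

**Proposition 1.** *Under these conditions, $\|\hat u-u\|^2\le8pd$ always, and*
$$\mathbb E\|\hat u-u\|^2\lesssim\frac d{n\bar s}+\frac p{n\Gamma}.$$

The proof uses three lemmas. Write $u_{(j)}=(u_b)_{b\in I_j}$ and

$$\alpha_j=\sum_{b\in I_j}\kappa_b,\qquad\gamma_j=\langle v_j,u_{(j)}\rangle,\qquad\Delta=\frac{d\epsilon^2}{\bar s},\qquad\rho=\min\Big\{1,\frac{\epsilon^2}\Gamma\Big\}.$$

**Lemma 1 (Direction).** *There are random variables $T_j\geq 0$ with $\mathbb ET_j\lesssim\Delta$ such that*
$$\|u_{(j)}\|^2\le\gamma_j^2+T_j,\qquad\big\||\gamma_j|v_j-u_{(j)}\big\|^2\le4T_j.$$

*Proof.* Fix the partition and let $\tau=\alpha_{j+1}+|\beta|$. By (B3), $\alpha_{j+1}\ge0$ and $\tau^2\ge s/100$. By conditional independence, each summand of $g_j$ has mean $\tau u_{(j)}$ and expected squared norm at most $d(4+8\alpha_{j+1}^2)$. So $T_j=\|g_j/\tau-u_{(j)}\|^2$ has expectation at most $d\epsilon^2(8+4/\tau^2)\lesssim\Delta$.

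The point $\gamma_jv_j$ is the projection of $u_{(j)}$ onto the span of $g_j$. Therefore
$$\|u_{(j)}\|^2-\gamma_j^2=\|\gamma_jv_j-u_{(j)}\|^2\le T_j.$$
This gives the first inequality, and the second when $\gamma_j\ge0$. If $\gamma_j<0$, then $\langle g_j,u_{(j)}\rangle<0$, so $\|u_{(j)}\|^2\le T_j$. The second inequality then follows from $|\gamma_j|\le\|u_{(j)}\|$. ∎

**Lemma 2 (Length).** *Conditionally on the partition and fold 1,*
$$\mathbb E(\hat\gamma_1-|\gamma_1|)^2\lesssim\Delta+\rho\,(p+\gamma_1^2)\,\mathbf 1\{\gamma_2^2<p\}.$$

*Proof.* Put $\gamma=|\gamma_1|\le\sqrt{pd}$. For $i=2,3$, put $r_i=(\alpha_i,\gamma_i,\beta)^\top$ and $\eta_i=\|r_i\|$, so that $\eta_i^2\ge s/100$. Define
$$N=\eta_2\eta_3,\qquad\Lambda=(1+\eta_2^2)(1+\eta_3^2),$$
$$K=N+\sqrt p|\beta|+\epsilon,\qquad\hat K=\hat N+\sqrt p|\beta|+\epsilon.$$

*Moment estimates.* Given $\omega$, the variance of $f_j$ is at most $\sum_{b\in I_j}\|(v_j)_b\|^2d_b\le1$. The variance of $h_j$ is also at most 1. Hence
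$$\mathbb E[f_1^2\mid\omega]\le4(1+\gamma^2),\qquad\mathbb E[\|R_i\|^2\mid\omega]\le4(1+\eta_i^2).$$
By (B1), $\mathbb Ef_1=\beta\gamma_1$ and $\mathbb E[f_1R_i]=\gamma_1r_i$. Also, $\mathbb E[R_2R_3^\top]$ equals $r_2r_3^\top$ once its bottom-right entry is replaced by $\beta^2$. The three groups are independent given $\omega$. Bounding variances by second moments and using the reverse triangle inequality, we get

$$\begin{aligned}
\mathbb E(A_i/\eta_i-\gamma)^2&\lesssim\epsilon^2(1+\gamma^2)(1+\eta_i^{-2})\lesssim\Delta&&(i=2,3),\\
\mathbb E(A_0-|\beta|\gamma)^2&\lesssim\epsilon^2(1+\gamma^2),\\
\mathbb E(N_t-N)^2&\lesssim\epsilon^2\Lambda&&(t=3,4).
\end{aligned}\tag{6}$$

The last bound also holds for $\hat N$. The number $x=\sqrt{A_2A_3/N}$ lies between $A_2/\eta_2$ and $A_3/\eta_3$, so $\mathbb E(x-\gamma)^2\lesssim\Delta$.

*Error decomposition.* From (5),
$$\hat K(\tilde\gamma_1-\gamma)=\sqrt{N\hat N}\,(x-\gamma)+\sqrt p\,(A_0-|\beta|\gamma)+\gamma\big(\sqrt{N\hat N}-\hat N-\epsilon\big).$$
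We have $\hat N\le\hat K$ and $|\sqrt{N\hat N}-\hat N|\le|N-\hat N|$. Truncation at $\sqrt{pd}$ cannot increase the error, and $\hat N$ is independent of fold 2. Thus

$$\mathbb E[(\hat\gamma_1-\gamma)^2\mid\hat N]\lesssim\frac N{\hat K}\Delta+(p+\gamma^2)\frac{\epsilon^2+(\hat N-N)^2}{\hat K^2}.\tag{7}$$

Let $\vartheta=\Lambda\epsilon^2/K^2$ and $\mathcal B=\{\hat K<K/2\}$. By (6) and (7), the complement of $\mathcal B$ contributes $O(\Delta+(p+\gamma^2)\vartheta)$ to the expected squared error. On $\mathcal B$, both of the independent variables $N_3,N_4$ are below $N-K/2$. Markov's inequality, applied to one or to both squared deviations, gives
$$P(\mathcal B)\lesssim\min(\vartheta,\vartheta^2).$$

*Case 1: $\max(\eta_2^2,\eta_3^2)\ge p$.* Since $K\ge N$,
$$\vartheta\le\epsilon^2(1+\eta_2^{-2})(1+\eta_3^{-2})\lesssim\frac{\epsilon^2}{p\bar s}.$$
We have $p+\gamma^2\le2pd$, and the squared error on $\mathcal B$ is at most $pd$. The total is $O(\Delta+pd\vartheta)=O(\Delta)$.

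*Case 2: $\eta_2^2,\eta_3^2<p$.* Now $\gamma_2^2<p$ and $\Lambda\le4$. Since $K\ge\sigma/100+\sqrt p|\beta|+\epsilon$, we have $\vartheta\asymp\epsilon^2/K^2\lesssim\rho$. On $\mathcal B$, use $\hat K\ge\epsilon$ and $|\hat N-N|\le N\le K$ in (7). The contribution of $\mathcal B$ is at most a constant times
$$\frac{\epsilon^4}{K^4}\left(\frac K\epsilon\Delta+(p+\gamma^2)\frac{K^2}{\epsilon^2}\right)\lesssim\Delta+(p+\gamma^2)\rho.$$
The complement contributes the same order. ∎

The next lemma shows that a random partition rarely leaves a group weak when the total signal is large. This is why the last term of $\mathcal R^2$ contains $w$ and not $W$.

**Lemma 3 (Random partition).** $\mathbb E[\gamma_1^2\mathbf 1\{\gamma_2^2<p\}]\lesssim p+\Delta$.

*Proof.* Let $S=\|u\|^2$ and $S_2=\|u_{(2)}\|^2$, so that $\gamma_1^2\le S$. The claim is immediate if $S\le2p$, which includes the case $k\le2$.

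Otherwise $|I_2|\ge\lfloor k/3\rfloor\ge k/5$, so $\mathbb ES_2\ge S/5$. The indicators of $b\in I_2$ are negatively correlated, so $\operatorname{Var}S_2\le\frac14\sum_b\|u_b\|^4\le pS/4$. Chebyshev's inequality gives $P(S_2<S/10)\le25p/S$.

If $S_2\ge S/10$ and $\gamma_2^2<p$, then $S\le10(p+T_2)$ by Lemma 1. The expectation is therefore at most $35p+10\,\mathbb ET_2$. ∎

*Proof of Proposition 1.* The first claim follows from $\|\hat u\|^2\le3pd$ and $\|u\|^2\le pd$. For the second, Lemmas 1–3 and $\rho\le1$ give
$$\mathbb E\|\hat u_{(1)}-u_{(1)}\|^2\le2\,\mathbb E(\hat\gamma_1-|\gamma_1|)^2+8\,\mathbb ET_1\lesssim\Delta+\rho(p+\Delta)\lesssim\Delta+p\rho.$$
The same argument applies to the other two groups, and $\epsilon^2\asymp1/n$. ∎

### B.2 Proof of Theorem 1 (Sampling Error)

Take $\omega=\xi=Y$, $d_b=w_b/w$, and the features (3). Since $\phi(\lambda_C)=Y\phi(Z_C)$, (A1) gives conditional independence and (B1).

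Since $\|\phi(x)\|\le\mathbf 1\{x\ne0\}$, (A3) gives $\mathbb E\|\phi(Z_C)\|^2\le p$ and $\|\mathbb E\phi(Z_C)\|\le p$. It also gives $\mathbb EZ_{i_b}^2\le p$. These imply (B2).

For $k\ge3$, the sums in (B3) are at least $(k/5)\,a/\sqrt{kp}\ge\sqrt\sigma/5$. For $k\le2$, they are nonnegative and $\sigma=0$.

Finally, $\|\psi(x)-\mathbf e_0\|^2=\frac32\mathbf 1\{x\ne0\}$, so each average $\hat{\mathbb E}\psi(\lambda_C)$ has mean squared error at most $3p/(2n)$. As $\pi_1^2+\pi_{-1}^2\le1$, Proposition 1 yields

$$\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_2^2\le\sum_C\mathbb E\|\hat\nu_C-\nu_C\|^2\lesssim\frac{pW}n+pw\Big(\frac d{n\bar s}+\frac p{n\Gamma}\Big)\lesssim\mathcal R^2.\qquad∎$$

### B.3 Proof of Theorem 2 (Lower Bound)

We use the methods of Assouad and Le Cam (Tsybakov, 2009, Chapter 2).

**Reduction to duplicated sources.** Put $q=p/2$ and $c_0=4a/p\le1/8$. For $c\in[c_0,1/2]^k$, define $Q_c$ as follows. Draw $Y\sim\pi$ and, independently, independent variables $U_b$ with
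$$P(U_b=0)=1-q,\qquad P(U_b=\pm1)=q(1\pm c_b)/2.$$
Every source in $B_b$ outputs $x_b=YU_b$.

Each $Q_c$ is a limit of models (2) on $G_{dep}$. Choose $\theta_Y$ to match $\pi$, and choose $\theta_{i_b},\theta_{i_bi_b}$ to match the law of $U_b$. Add $-t\sum_{(i,j)\in E}(\lambda_i-\lambda_j)^2$ to the exponent, which preserves the form (2). As $t\to\infty$, the sources in each component become equal.

Under $Q_c$, accuracies are at least $2a$ and the probabilities in (A3) equal $p/2$. So these models lie in $\mathcal I$ for large $t$. We may restrict to estimators with entries in $[0,1]$. Their risk is continuous in the distribution, because the sample space is finite. It therefore suffices to prove the bound over the $Q_c$.

Choose $y$ with $\pi_y\ge1/2$. For $C\subseteq B_b$ we have $\mu_C(y,(y,\dots,y))=\pi_yq(1+c_b)/2$. Hence

$$\|\boldsymbol\mu(Q_c)-\boldsymbol\mu(Q_{c'})\|_2^2\ge\frac{q^2}{16}\sum_bw_b(c_b-c_b')^2.\tag{8}$$

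All divergences below are between laws of the observed vector $(x_b)_b$.

**The first two terms, for $k\ge3$.** Let $\delta^2=1/(100np\bar s)\le1/100$, and let $c$ range over $\{c_0,c_0+\delta\}^k$. Consider $c,c'$ that differ only at $b$. The law of $x_{-b}$ and the function $\zeta=\mathbb E[Y\mid x_{-b}]$ are the same under both. Given $x_{-b}$, the vote $x_b$ is nonzero with probability $q$, and then has mean $c_b\zeta$. Bounding the conditional KL divergence by the $\chi^2$ divergence,
$$KL(Q_c\|Q_{c'})\le\frac{q\delta^2\,\mathbb E\zeta^2}{1-(c_0+\delta)^2}\le p\delta^2\,\mathbb E\zeta^2.$$

The law of $x_l$ given $Y$ has $\chi^2$ divergence $qc_l^2$ from the law $(q/2,1-q,q/2)$. So $I(Y;x_l)\le qc_l^2$. Pinsker's inequality and conditional independence now give
$$\mathbb E\zeta^2\le\beta^2+2I(Y;x_{-b})\le\beta^2+2q\sum_{l\ne b}c_l^2\le\beta^2+64\sigma+2pk\delta^2.$$
If $s<1$, then $n\ge k/s^2$ gives $2pk\delta^2\le s$. Also $\zeta^2\le1$ always. In both cases $\mathbb E\zeta^2\le65\bar s$.

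The $n$-sample laws thus have KL divergence at most $0.65$, and total variation distance at most $2/3$. Under a uniform prior on the hypercube, any guess of $c_b$ is wrong with probability at least $1/6$.

Given $\hat{\boldsymbol\mu}$, let $\hat c$ be a vertex whose parameter vector is nearest to it. Put $M=\sum_bw_b\mathbf 1\{\hat c_b\ne c_b\}\le W$. By (8) and the triangle inequality,
$$\|\hat{\boldsymbol\mu}-\boldsymbol\mu(Q_c)\|_2\ge\frac{q\delta}8\sqrt M\ge\frac{q\delta M}{8\sqrt W}.$$
Since $\mathbb EM\ge W/6$, the minimax error is at least a constant times $\sqrt{pW/(n\bar s)}$.

**The third term.** If $\sigma>p$, then $k\ge3$ and $\Gamma\ge ps$, so the third term of $\mathcal R^2$ is at most the second. Assume from now on that $\sigma\le p$, which includes $k\le2$.

We first check that $n\Gamma\ge1/4$. If $\beta^2\ge\sigma$, then $np\beta^2\ge nps/2\ge1/2$. Otherwise $n\sigma^2\ge ns^2/4\ge1/4$.

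Number the components so that $w_1=w$. For $0<\delta\le1$, compare
$$c=\Big(\frac12,c_0,\dots,c_0\Big),\qquad c'=\Big(\frac1{2(1+\delta)},(1+\delta)c_0,\dots,(1+\delta)c_0\Big).$$
Note that $\sum_bc_b^2\le\frac14+c_0^2+16\sigma/p\le17$.

The set $J=\{b:x_b\ne0\}$ has the same law under both models. Given $J$, the density of the nonzero votes relative to the uniform measure on $\{\pm1\}^J$ is
$$L_c(x)=\sum_y\pi_y\prod_{b\in J}(1+yc_bx_b)=\sum_{F\subseteq J}\ell_c(F)\prod_{b\in F}x_b,\qquad\ell_c(F)=\mathbb E[Y^{|F|}]\prod_{b\in F}c_b.$$
Take norms under that uniform measure. By convexity of $t\mapsto t^{-2}$,
$$\|1/L_c\|_2^2\le\prod_b\frac{1+c_b^2}{(1-c_b^2)^2}\le e^{4\sum_bc_b^2}\lesssim1.$$
By Cauchy–Schwarz, the conditional $\chi^2$ divergence is at most $\|L_{c'}-L_c\|_4^2\,\|1/L_c\|_2$.

Bonami's inequality states that a function $g$ on the cube with Fourier coefficients $\hat g(F)$ satisfies $\|g\|_4^2\le\sum_F3^{|F|}\hat g(F)^2$ (O'Donnell, 2014, Chapter 9). Averaging over $J$, with $P(F\subseteq J)=q^{|F|}$, gives
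$$\chi^2(Q_{c'}\|Q_c)\lesssim\sum_F(3q)^{|F|}\big(\ell_{c'}(F)-\ell_c(F)\big)^2.$$

The coefficient differences are as follows.

- They vanish for $F=\emptyset$ and for $F=\{1,b\}$.
- For $F=\{b\}$, including $b=1$, they are at most $|\beta|c_b\delta$ in absolute value. These sets contribute $O(p\beta^2\delta^2)$.
- If $F$ has $j\ge2$ elements other than 1, they are at most $c_0^j((1+\delta)^j-1)\le(2c_0)^j\delta$ in absolute value.

The last case requires $k\ge3$. Put $z=12qc_0^2$, so that $(k-2)z=96\sigma\le96$. These sets contribute at most
$$(1+3q)\,\delta^2\sum_{j\ge2}\binom{k-1}jz^j\lesssim\delta^2\binom{k-1}2z^2(1+z)^{k-3}\lesssim\delta^2\sigma^2.$$

Hence $KL(Q_{c'}\|Q_c)\lesssim\delta^2\Gamma$. Take $\delta$ to be a sufficiently small universal multiple of $(n\Gamma)^{-1/2}$. Then $\delta\le1$, and the $n$-sample laws have total variation distance at most $1/2$. Since $|c_1-c_1'|\ge\delta/4$, Le Cam's bound and (8) show that the minimax error is at least a constant times $p\sqrt{w/(n\Gamma)}$.

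For $k\ge3$, the larger of our two lower bounds is of order $\mathcal R$. For $k\le2$, we have $W\le2w$ and $\sigma=0$, so $\mathcal R^2\asymp pw/(n\beta^2)$ and the second bound suffices. ∎

### B.4 Proof of Theorem 3 (Unknown Signs)

Write $a_b=\mathbb E[Z_{i_b}]$. After renumbering, and negating one source if needed, we may assume $a_1\ge a$. On $\lceil n/2\rceil$ samples, let $o_b$ be the sign of the average of $\lambda_{i_1}\lambda_{i_b}$, with ties broken as $+1$. Set $o_1=1$. Run Algorithm 1 and (4) on the remaining samples, with $H_b$ replaced by $o_bH_b$.

For $b\neq1$, let $P_\pm=P(\lambda_{i_1}\lambda_{i_b}=\pm1)$. By (A1) and (A3), $P_+-P_-=a_1a_b$ and $P_++P_-\le p^2$. The Chernoff bound gives
$$P(o_b\ne\operatorname{sign}a_b)\le\big(1-(\sqrt{P_+}-\sqrt{P_-})^2\big)^{n/2}\le e^{-t(a_b/a)^2},\qquad t=\frac{na^4}{4p^2}.$$

Let $M=\sum_b|a_b|\mathbf 1\{o_b\ne\operatorname{sign}a_b\}$. If $t\ge1/2$, then $xe^{-tx^2}\le e^{-t}$ for $x\ge1$, so $\mathbb EM\le kae^{-t}$. Hence $P(M>ka/20)\le20e^{-t}$, a bound that is trivial for $t<1/2$.

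If $M\le ka/20$, every $I$ with $|I|\ge k/5$ has $\sum_{b\in I}o_ba_b\ge ka/5-2M\ge ka/10$. So (B3) holds, and the proof of Theorem 1 applies conditionally on the signs. Otherwise we use $pw\|\hat u-u\|^2\le8p^2W$, which does not depend on (B3). This proves the stated bound for $\sum_C\mathbb E\|\hat\nu_C-\nu_C\|^2$, and hence for $\hat{\boldsymbol\mu}$.

Finally, if $t\ge8\log(1/a)$, then $npe^{-t}\le4ta^{-4}e^{-t}\le4te^{-t/2}\lesssim1$. The exponential term is then $O(pW/n)$. ∎

### B.5 Proof of Corollary 1 (Multiple Tasks)

Marginals that contain no source are known from the prior. Every other clique or separator has the form $\{Y_t\}\cup C$, where $C$ lies in one component of the $m_t$ sources of task $t$. There are at most $m_t$ such maximal cliques. The corresponding separators are edges of a forest on these cliques. So task $t$ has $W_t\le2m_t$ targets. For $n<8$ the zero estimator suffices, so let $n\ge8$.

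Multiply each vote by the label of its own task. The Ising density then factorizes, so these products are independent across components and independent of all the labels.

Fix $t$, and order its triplet so that the first source votes on $Y_t$. For each of the other two sources, form a block consisting of its component if it votes on $Y_t$, and of that source alone otherwise. Put all remaining sources of task $t$ in the first block. Use the triplet as the anchors.

The three vectors $Y_t\lambda_B$ are mutually independent. Indeed, each block of task $t$ is independent of the other two jointly. If two blocks come from other tasks, they are independent by hypothesis.

Multiply every observed vote vector by a fresh uniform sign $\varepsilon$, and regard $\varepsilon Y_t$ as the label. The vectors $Y_t\lambda_B$ are unchanged, and (A1) now holds with $\beta=0$. The bound in B.4, with $k=3$ and $p=1$, gives
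$$\sum_C\mathbb E\|\hat\nu_C-\nu_C\|^2\lesssim\frac{W_t}{na_{\min}^4}+W_te^{-na_{\min}^4/4}\lesssim\frac{m_t}{na_{\min}^4}.$$
Since $\mu_C(y,x)=P(Y_t=y)\nu_C(yx)$, summing over tasks and applying Jensen's inequality completes the proof. ∎

### B.6 Proof of Theorem 4 (Class-Dependent Errors)

Arrange the data in $\lfloor n/2\rfloor$ pairs $(\lambda,\lambda')$, with hidden labels $\omega=(Y,Y')$. Let $\varrho=\sqrt{2(1-\beta^2)}\in[1,\sqrt2]$ and $\xi=(Y-Y')/\varrho$. Then $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $|\xi|\le2$. Run Algorithm 1, with its input $\beta$ set to zero, on
$$X_b=\frac{(\mathbf e_{\lambda_C}-\mathbf e_{\lambda'_C})_{C\in\mathcal F,\,C\subseteq B_b}}{2\sqrt{pw}},\qquad H_b=\frac{\lambda_{i_b}-\lambda'_{i_b}}{2\sqrt{kp}}.$$

These pairs are independent given $\omega$. Let $\nu_C^\pm$ be the law of $\lambda_C$ given $Y=\pm1$. Then (B1) holds with
$$u_C=\frac{\varrho\,(\nu_C^+-\nu_C^-)}{4\sqrt{pw}},\qquad\kappa_b\ge\frac a{2\sqrt{kp}},$$
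and the second inequality gives (B3). Condition (B2), with $d_b=w_b/w$, follows from
$$P(\lambda_C\ne\lambda_C'\mid\omega)\le2p,\qquad\|\nu_C^+-\nu_C^-\|_1\le2p,\qquad\mathbb E[(\lambda_{i_b}-\lambda'_{i_b})^2\mid\omega]\le4p.$$

The target satisfies
$$\mu_C(y,\cdot)=\pi_y\,\mathbb E\,\mathbf e_{\lambda_C}+y\,\pi_1\pi_{-1}(\nu_C^+-\nu_C^-).$$
Estimate $\mathbb E\,\mathbf e_{\lambda_C}$ by its empirical average, which has mean squared error at most $2p/n$. Estimate $\nu_C^+-\nu_C^-$ by $4\sqrt{pw}\,\hat u_C/\varrho$. The total mean squared error is $O(pW/n+pw\,\mathbb E\|\hat u-u\|^2)$. Proposition 1, with $s=\sigma$ and $\Gamma=\sigma^2$, gives the claim. ∎
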